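\documentclass[a4paper,10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\kk}{\Bbbk}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\Herm}{\mathrm{H}}
\newcommand{\deriv}{\mathrm{d}}
\newcommand{\vect}[1]{\mathbf{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[Gap-free condition of approximate singular subspaces]{The critical moment for gap-free condition numbers of approximate singular subspaces}
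\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The condition number of the dominant $k$-dimensional left singular subspace of an $m\times n$ matrix is essentially the inverse of the gap $\sigma_k-\sigma_{k+1}$. I determine when this dependence can be avoided by returning a different subspace. Consider all randomized methods that return a subspace of dimension $k+s<\min\{m,n\}$ which contains the range of the input whenever the input has rank $k$. Measure their sensitivity by the $p$th moment of the chordal distance, using the same seed for both inputs. For fixed dimensions, a method with condition number $O(1/\sigma_k)$ exists if and only if $p<p_*$. Over the reals $p_*=s+1$, except that $p_*=s+2$ if $s\in\{0,1,3,7\}$ and $m>k+2s$. Over the complex numbers $p_*=2s+2$, except that $p_*=2s+3$ if $s\in\{0,1\}$ and $m>k+2s$. The optimal modulus of continuity is found for every finite $p\ge1$, up to constants. If $s=0$ and $m\le n$, then the singular value decomposition uniquely minimizes the mean square sensitivity to white noise, averaged over the singular vectors, among the methods whose condition number for $p=p_*$ is locally bounded where the gap is positive.
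\end{abstract}

\maketitle

\section{Introduction}

Let $\kk=\RR$ or $\CC$, and let $A=U\Sigma V^H\in\kk^{m\times n}$ be a \emph{singular value decomposition} (SVD) with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Fix $1\le k<\min\{m,n\}$. On the open set
\[
 \mathcal{U}=\{A\in\kk^{m\times n}\mid \sigma_k>\sigma_{k+1}\},
\]
the first $k$ columns of $U$ span a well-defined subspace $\mathcal{L}(A)$, the \emph{dominant left singular subspace}. I identify subspaces with their orthogonal projectors and give the Grassmannians the \emph{chordal distance} $d(P,P')=\frac{1}{\sqrt2}\|P-P'\|_F$.

The condition number of a map $f:X\to Y$ of metric spaces, in the sense of Rice \cite{Rice}, is
\begin{equation}\label{eqn_rice}
 \kappa[f](x)=\limsup_{x'\to x}\frac{d_Y(f(x),f(x'))}{d_X(x,x')}.
\end{equation}
For singular subspaces it goes back to Sun \cite{Sun}. Vannieuwenhoven \cite{Van} derived it geometrically and showed that the formula is the same over both fields. For the dominant subspace it reads
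\begin{equation}\label{eqn_svd}
 \kappa[\mathcal{L}](A)^2=\frac{\sigma_k^2+\sigma_{k+1}^2}{(\sigma_k^2-\sigma_{k+1}^2)^2}
 =\frac{1}{2(\sigma_k-\sigma_{k+1})^2}+\frac{1}{2(\sigma_k+\sigma_{k+1})^2}.
\end{equation}
So $\kappa[\mathcal{L}]$ equals $1/\sigma_k$ at matrices of rank $k$ and blows up as the gap closes.

In low-rank approximation one seldom needs $\mathcal{L}(A)$ itself. Any projector $P$ with a small residual $A-PA$ will do. One may choose it at random, and one may \emph{oversample}, that is, allow its rank to be $k+s$. This raises the question whether the gap in \eqref{eqn_svd} is a property of the task, or only of the answer that the SVD gives to it.

Several earlier results bear on this question. Drineas and Ipsen \cite{DI} showed that the approximation \emph{error} is insensitive to perturbations whatever the gap, and randomized algorithms attain small errors without a gap \cite{HMT,MM}. These results do not control how the returned subspace moves. Dewaele and Vannieuwenhoven \cite{DV} quantified how dropping constraints improves the condition of a problem near one given solution. Here, in contrast, one rule must serve all inputs. Lipschitz continuity of randomized algorithms, including a version with a shared seed, was studied for graph problems by Kumabe and Yoshida \cite{KY}.

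The closest earlier work that I know concerns the moments of two particular randomizations. Put $\beta=1$ for $\RR$ and $\beta=2$ for $\CC$. The pseudoinverse of a $k\times(k+s)$ Gaussian matrix, which governs the analysis in \cite{HMT}, has finite moments of order $p<\beta(s+1)$. The inverse gap of a randomly perturbed matrix has finite moments of order $p<\beta+1$, the codimension of eigenvalue crossings \cite{vNW}. For that reason Mangoubi and Vishnoi \cite{MV} add complex noise to real matrices. Neither fact says what other methods could achieve.

This paper answers the question for all methods that are exact on matrices of rank $k$ and return a subspace of a fixed dimension $k+s<\min\{m,n\}$. When the seed is shared, the gap can be removed from the $p$th moment of the sensitivity precisely if $p$ is below a critical moment (Theorem \ref{thm_main}). This moment is usually $\beta(s+1)$. It is larger by one for six pairs $(\kk,s)$, which come from the real division algebras, provided that $m>k+2s$. For $s=0$, I also show that a method whose critical moment is locally bounded on $\mathcal{U}$ inherits the leading term of \eqref{eqn_svd}, constant included, on average over the singular vectors (Theorem \ref{thm_secondary}).

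The proofs use classical results on vector bundles over spheres \cite{Bott,Milnor}. They also borrow ideas from the theory of Sobolev maps into manifolds: randomly translated retractions \cite{FF,HL}, the logarithmic energy of vortices \cite{BBH}, maximal function estimates across scales \cite{Nguyen}, homotopy invariance on skeleta \cite{White}, and lower bounds for the energy in a homotopy class \cite{Croke,Lich}.

\subsection*{Notation}
The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. The Euclidean space of $j\times j$ Hermitian matrices over $\kk$ is $\Herm_j$. The Grassmannian $\Gr(j,\kk^m)\subset\Herm_m$ consists of the orthogonal projectors of rank $j$, and the Stiefel manifold $\St(j,\kk^m)$ of the $m\times j$ matrices with orthonormal columns. The open ball with center $y$ and radius $t$ is $\mathcal{B}(y,t)$, and $\avg$ is the mean value over a set. ``Unitary'' means orthogonal if $\kk=\RR$. The letter $C$ stands for positive constants that may change from line to line. In Theorem \ref{thm_main} and its proof they depend only on $m$, $n$, and $p$.

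\section{Statement of the results}\label{sec_results}

Fix integers
\[
 1\le k\le \ell<\min\{m,n\},\qquad s=\ell-k,
\]
and let $\mathcal{D}\subset\kk^{m\times n}$ be the set of matrices of rank at least $k$. A \emph{method} $F$ assigns to every $A\in\mathcal{D}$ a random element $F(A)$ of $\Gr(\ell,\kk^m)$. All $F(A)$ are defined on one probability space $\Xi$, whose elements are the \emph{seeds}. No continuity, symmetry, or computability is assumed. The method is \emph{exact} if
\[
 F(A)A=A\quad\text{almost surely, for each $A$ of rank $k$.}
\]
Any guarantee of the form $\EE\|A-F(A)A\|_2\le C\sigma_{k+1}$ implies exactness.

For $1\le p<\infty$, random subspaces form a metric space under
\[
 d_p(P,P')=\bigl(\EE\, d(P,P')^p\bigr)^{1/p}.
\]
Let $\kappa_p[F](A)$ be the condition number \eqref{eqn_rice} of $F$ for this distance and the Frobenius distance on $\mathcal{D}$. For a deterministic method it is the usual condition number. I call $F$ \emph{gap-free in $L^p$} if
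\[
 \sup_{A\in\mathcal{D}}\ \sigma_k(A)\,\kappa_p[F](A)<\infty .
\]
Finite perturbations are measured by the modulus of continuity
\[
 \omega_p[F](\delta)=\sup\bigl\{d_p(F(A),F(A'))\ \big|\ \sigma_k(A),\sigma_k(A')\ge1,\ \|A-A'\|_F\le\delta\bigr\}.
\]

The parameters are called \emph{exceptional} if $m>k+2s$ and
\[
 \kk=\RR,\ s\in\{0,1,3,7\},\qquad\text{or}\qquad \kk=\CC,\ s\in\{0,1\}.
\]
The \emph{critical moment} and the associated rates are
\[
 p_*=\begin{cases}\beta(s+1)+1&\text{if exceptional},\\ \beta(s+1)&\text{otherwise},\end{cases}
 \qquad
 \phi_p(\delta)=\begin{cases}\delta&\text{if }p<p_*,\\ \delta\,\log^{1/p}(1/\delta)&\text{if }p=p_*,\\ \delta^{p_*/p}&\text{if }p>p_*.\end{cases}
\]
The case $s=0$ is always exceptional, so $p_*\ge2$ throughout.

\begin{theorem}[The critical moment]\label{thm_main}
Let $1\le k\le\ell<\min\{m,n\}$ and $1\le p<\infty$. An exact method that is gap-free in $L^p$ exists if and only if $p<p_*$. More precisely, there is a constant $C=C(m,n,p)$ with the following properties.
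\begin{enumerate}
\item[(i)] Every exact method satisfies $\omega_p[F](\delta)\ge C^{-1}\phi_p(\delta)$ for $0<\delta\le\frac12$.
\item[(ii)] For each $0<\epsilon\le1$ there is an exact method $F_\epsilon$, the same for all $p$, with
\[
 \|A-F_\epsilon(A)A\|_2\le(1+\epsilon)\,\sigma_{k+1}(A)
\]
for all $A\in\mathcal{D}$ and all seeds, and with $\omega_p[F_\epsilon](\delta)\le C\epsilon^{-1}\phi_p(\delta)$ for $0<\delta\le\frac12$. If $p<p_*$, then $\kappa_p[F_\epsilon](A)\le C/(\epsilon\,\sigma_k(A))$ on $\mathcal{D}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem_scope}
The theorem is about the dependence on the gap. I do not optimize the dependence on the dimensions, and $F_\epsilon$ is not proposed as an efficient algorithm. The number $s$ refers to the \emph{output}: an algorithm that oversamples internally and then truncates to rank $k$ has $s=0$.
\end{remark}

Three consequences can be read off from the formula for $p_*$. The first concerns the mean square, the most common choice of moment.

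\begin{corollary}[Mean square condition]
Over $\RR$, an exact method that is gap-free in $L^2$ exists if and only if $s\ge2$, or $s=1$ and $m\ge k+3$. Over $\CC$, one always exists.
\end{corollary}

Second, the invariance under field extension that \cite{Van} proves for $\mathcal{L}$ is lost once the method may be chosen. The complex critical moment is always larger than the real one, and a complex method can be applied to real matrices.

\begin{corollary}[Dependence on the field]
Let $p_*(\RR)\le p<p_*(\CC)$. For real input matrices, there is an exact method with complex output subspaces that is gap-free in $L^p$, but there is none with real output subspaces.
\end{corollary}

Third, an additional output dimension does not always help.

\begin{corollary}[Uneven returns of oversampling]
Let $\kk=\RR$, $m\ge k+15$, and $n\ge k+9$. Oversampling by $2$, $4$, and $8$ gives the same critical moment as oversampling by $1$, $3$, and $7$, respectively.
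\end{corollary}

The second result describes the ill-conditioning that occurs at $p=p_*$ when $s=0$. Write $\langle f\rangle_A$ for the mean of $f(UAV^H)$ over independent Haar distributed unitary matrices $U$ and $V$. For a random matrix $X$, put $\|X\|_*^2=\frac12\EE\|X\|_F^2$. If $F$ is differentiable at $A$ with respect to $\|\cdot\|_*$, its \emph{mean square sensitivity to white noise} is
\[
 \chi[F](A)^2=\sum_b\|(\deriv_AF)(E_b)\|_*^2,
\]
where $(E_b)$ is any orthonormal basis of the real Euclidean space $\kk^{m\times n}$.

\begin{theorem}[Optimality of the SVD]\label{thm_secondary}
Let $\ell=k<\min\{m,n\}$, so that $p_*=\beta+1$. Let $F$ be an exact method for which $\kappa_{p_*}[F]$ is locally bounded on $\mathcal{U}$.
\begin{enumerate}
\item[(a)] For every $A\in\mathcal{U}$,
\[
 \bigl\langle\kappa_2[F]^2\bigr\rangle_A\ge\frac{1}{2(\sigma_k-\sigma_{k+1})^2}.
\]
\item[(b)] If $F(A)$ depends on $A$ only through $AA^H$, then $\langle\kappa_2[F]^2\rangle_A\ge\kappa[\mathcal{L}](A)^2$ for every $A\in\mathcal{U}$.
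\item[(c)] If $m\le n$, then $\chi[F]$ is defined almost everywhere on $\mathcal{U}$, and
\[
 \bigl\langle\chi[F]^2\bigr\rangle_A\ge\chi[\mathcal{L}](A)^2=\beta\sum_{i\le k<j\le m}\frac{\sigma_i^2+\sigma_j^2}{(\sigma_i^2-\sigma_j^2)^2}
\]
for almost every $A\in\mathcal{U}$. Equality holds almost everywhere only if $F(A)=\mathcal{L}(A)$ almost surely for each $A\in\mathcal{U}$.
\end{enumerate}
\end{theorem}

The SVD satisfies the hypothesis of this theorem. An exact method that violates it has an unbounded condition number $\kappa_{p_*}$ near a matrix where that of the SVD is bounded.

\section{Illustration in an example}\label{sec_example}

For $m>k+2s$, the first critical moments are as follows, with the exceptional ones in bold.
\[
\begin{array}{c|cccccccccc}
 s&0&1&2&3&4&5&6&7&8&9\\ \hline
 \kk=\RR&\mathbf{2}&\mathbf{3}&3&\mathbf{5}&5&6&7&\mathbf{9}&9&10\\
 \kk=\CC&\mathbf{3}&\mathbf{5}&6&8&10&12&14&16&18&20
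\end{array}
\]

The smallest real exceptional cases can be worked out by hand. Take $k=1$, $s\in\{0,1,3,7\}$, and $m=n=2s+2$. Let $\mathbb{A}\simeq\RR^{s+1}$ be the real numbers, complex numbers, quaternions, or octonions, and identify $\RR^m$ with $\mathbb{A}^2$. The Hopf map
\[
 h(a,b)=(|a|^2-|b|^2,\,2a\bar b)\in\RR\times\mathbb{A}\simeq\RR^{s+2}
\]
is quadratic and satisfies $\|h(\vect{u})\|=\|\vect{u}\|^2$. For a unit vector $\vect{y}=(y_0,y')$, the quadratic form $\vect{u}\mapsto\langle\vect{y},h(\vect{u})\rangle$ has the matrix
\[
 J(\vect{y})=\begin{bmatrix}y_0I&L_{y'}\\L_{y'}^T&-y_0I\end{bmatrix},
\]
where $L_{y'}$ is left multiplication by $y'$. This is a traceless symmetric involution. Hence $P(\vect{y})=\frac12(I+J(\vect{y}))$ is a projector of rank $s+1$, and $P(h(\vect{u}))\vect{u}=\vect{u}$ for every unit vector $\vect{u}$.

For $A\neq0$ with columns $\vect{a}_j$, the vector $\vect{y}(A)=\sum_jh(\vect{a}_j)/\|A\|_F^2$ lies in the closed unit ball. It equals $h(\vect{u})$ if $A$ has rank one and the unit vector $\vect{u}$ spans its range. Draw the seed $\vect{z}$ uniformly from the unit ball of $\RR^{s+2}$ and set
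\[
 F(A)=P(\vect{w}/\|\vect{w}\|),\quad\text{where }\vect{w}=\vect{y}(A)+(1-\|\vect{y}(A)\|)\,\vect{z}.
\]
This method is exact, and its sensitivity at $A$ is at most $C/(\sigma_1\|\vect{w}\|)$. If $\|\vect{y}(A)\|\ge\frac34$, then $\|\vect{w}\|\ge\frac12$. Otherwise $\vect{w}$ has a uniformly bounded density. Thus $\PP(\|\vect{w}\|\le t)\le Ct^{s+2}$, and $F$ is gap-free in $L^p$ for $p<s+2$. By Theorem \ref{thm_main}, no exact method reaches $p=s+2$.

To illustrate Theorem \ref{thm_secondary}, take the real $6\times5$ matrix from \cite{Van} with singular values $4$, $2$, $1$, $0.99$, $0$, and let $k=\ell=3$. Then $\kappa[\mathcal{L}]\approx70.712$. Any unit combination of the third and fourth singular vectors could replace the third at almost no cost in accuracy. Nevertheless, every exact real method with locally bounded $\kappa_2$ on $\mathcal{U}$ has $\kappa_2>70.710$ at some matrix with these singular values.

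\section{Two topological lemmas}\label{sec_auxiliary}

From now on,
\[
 D=\beta(s+1),\qquad r=m-\ell .
\]
The condition $m>k+2s$ is equivalent to $r\ge s+1$. Besides the basic properties of characteristic classes \cite{Hus}, I use three published facts.
\begin{enumerate}
\item[(T1)] The manifold $\St(b,\kk^a)$ is $(\beta(a-b+1)-2)$-connected \cite{Hus}. Here $(-1)$-connected means nonempty.
\item[(T2)] If a real vector bundle over the sphere $S^j$, $j\ge1$, has a nonzero $j$th Stiefel--Whitney class, then $j\in\{1,2,4,8\}$ \cite{Milnor}.
\item[(T3)] The $j$th Chern class of a complex vector bundle over $S^{2j}$ is divisible by $(j-1)!$ \cite{Bott,Hus}.
\end{enumerate}

Let $\mathcal{M}=\Gr(1,\kk^{s+2})\subset\Herm_{s+2}$ be the projective space of real dimension $D$. Let $\gamma$ be its tautological line bundle and $\mathcal{M}'\subset\mathcal{M}$ a projective hyperplane. With $\cone\mathcal{X}=\{tx\mid 0\le t\le1,\ x\in\mathcal{X}\}$, define
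\[
 \mathcal{K}'=\mathcal{M}\cup\cone\mathcal{M}',\qquad
 \mathcal{K}=\begin{cases}\cone\mathcal{M}&\text{if exceptional},\\ \mathcal{K}'&\text{otherwise}.\end{cases}
\]
The set $\mathcal{K}$ is a union of at most two Lipschitz images of compact manifolds, possibly with boundary, of dimension at most $p_*$. Therefore
\begin{equation}\label{eqn_cover}
 \mathcal{K}\text{ is covered by at most }Ct^{-p_*}\text{ open balls of radius }t,\qquad 0<t\le1 .
\end{equation}

\begin{lemma}[Obstruction]\label{lem_obstruction}
No rank-$\ell$ subbundle $E$ of $\mathcal{K}\times\kk^m$ contains, over $\mathcal{M}$, a subbundle isomorphic to $\kk^{k-1}\oplus\gamma$.
\end{lemma}

\begin{proof}
Let $w$ denote the total Stiefel--Whitney class with coefficients in $\ZZ/2$ if $\kk=\RR$, and the total Chern class with coefficients in $\ZZ$ if $\kk=\CC$. Its component $w_j$ has degree $\beta j$. The cohomology ring of $\mathcal{M}$ is generated by a class $x$ of degree $\beta$, with the only relation $x^{s+2}=0$, and $w(\gamma)=1-x$.

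The space $\mathcal{K}'\subset\mathcal{K}$ is homotopy equivalent to $\mathcal{M}/\mathcal{M}'\simeq S^D$. Since $H^D(\mathcal{M}')=0$, the group $H^D(\mathcal{K}')$ has a generator $\mu$ that restricts to $x^{s+1}$ on $\mathcal{M}$.

Suppose that $E$ exists, and write $w(E|_{\mathcal{K}'})=1+a\mu$. We have $E|_\mathcal{M}\simeq\kk^{k-1}\oplus\gamma\oplus\xi$ with $\xi$ of rank $s$. Whitney's formula gives
\[
 w(\xi)=(1+ax^{s+1})(1+x+\cdots+x^{s+1}).
\]
As $w_{s+1}(\xi)=0$, it follows that $a=-1$.

If the parameters are exceptional, then $\mathcal{K}$ is contractible. So $E$ is trivial and $a=0$, a contradiction.

Suppose they are not exceptional. The orthogonal complement $E^\perp$ is a bundle of rank $r$ over $\mathcal{K}'\simeq S^D$ with $w_{s+1}(E^\perp)=\mu$. This forces $r\ge s+1$. If $\kk=\RR$, then (T2) gives $s+1\in\{1,2,4,8\}$. If $\kk=\CC$, then (T3) gives $s!=1$. So the parameters are exceptional after all, again a contradiction.
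\end{proof}

The second lemma is a converse. For $B\in\Herm_m$ and $t>0$, let
\[
 \mathcal{W}(B,t)=\{W\in\St(r,\kk^m)\mid\|BW\|_2<t\},\qquad
 \mathcal{R}(B,t)=\{WW^H\mid W\in\mathcal{W}(B,t)\}.
\]

\begin{lemma}[Filling]\label{lem_filling}
Let $t>\sigma_{k+1}(B)$. Then $\mathcal{W}(B,t)$ is nonempty and $(D-2)$-connected. If the parameters are exceptional and $W:S^{D-1}\to\mathcal{W}(B,t)$ is continuous, then $WW^H$ is null-homotopic in $\mathcal{R}(B,t)$.
\end{lemma}

\begin{proof}
A frame $W$ belongs to $\mathcal{W}(B,t)$ if and only if $q(\vect{v})=\vect{v}^H(B^2-t^2I)\vect{v}$ is negative definite on its range. Let $\mathrm{N}$ be spanned by the eigenvectors of $B$ with eigenvalues in $(-t,t)$. Its codimension $j$ is at most $k$. For $0\le\tau\le1$, let $T_\tau$ be the identity on $\mathrm{N}$ and multiplication by $\tau$ on $\mathrm{N}^\perp$. Then $q(T_\tau\vect{v})\le q(\vect{v})$. Hence $T_\tau W$ has full column rank and its Gram--Schmidt orthonormalization lies in $\mathcal{W}(B,t)$.

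This is a deformation retraction of $\mathcal{W}(B,t)$ onto $\St(r,\mathrm{N})$, which is $(\beta(\ell-j+1)-2)$-connected by (T1). The first claim follows. If $j<k$, then $\St(r,\mathrm{N})$ is even $(D-1)$-connected, which gives the second claim too.

It remains to treat $j=k$ with exceptional parameters. We may assume that $W$ takes values in $\St(r,\mathrm{N})$, where $\dim\mathrm{N}=r+s$. If $s=0$, then $WW^H$ is constant. If $s\ge1$, then the orthogonal complements of $\range W$ in $\mathrm{N}$ form a bundle $\xi$ of rank $s$ over $S^{D-1}$, and $\xi\oplus\kk^r$ is trivial.

I claim that $\xi$ is trivial. Let $\mathcal{O}_i$ be the unitary group of $\kk^i$, and consider the fibrations $\mathcal{O}_i\to\mathcal{O}_{i+1}\to S^{\beta(i+1)-1}$. For $i=s$ there is a section, given by multiplication with unit complex numbers, quaternions, or octonions if $\kk=\RR$, and by $\mathrm{SU}(2)$ if $\kk=\CC$. For $i>s$, the group $\pi_{D-1}$ of the base vanishes. So $\pi_{D-2}(\mathcal{O}_i)\to\pi_{D-2}(\mathcal{O}_{i+1})$ is injective for all $i\ge s$. The clutching class of $\xi$ vanishes in $\pi_{D-2}(\mathcal{O}_{s+r})$, and hence in $\pi_{D-2}(\mathcal{O}_s)$. This proves the claim.

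Consequently, the map $\xi:S^{D-1}\to\Gr(s,\mathrm{N})$ lifts to $\St(s,\mathrm{N})$. This manifold is $(D-1)$-connected by (T1), because $r\ge s+1$. Thus $\xi$ is null-homotopic. Taking complements in $\mathrm{N}$ gives a null-homotopy of $WW^H$ in $\Gr(r,\mathrm{N})\subset\mathcal{R}(B,t)$.
\end{proof}

\section{Proof of Theorem \ref{thm_main}: The lower bound}\label{sec_lower}

Let $F$ be exact and $0<\delta\le\frac12$. In this range,
\begin{equation}\label{eqn_phi}
 C^{-1}\phi_p(\delta)^p\le\delta^p\int_\delta^1t^{p_*-p-1}\,\deriv t\le C\phi_p(\delta)^p .
\end{equation}
The proof of (i) has three steps:
\begin{enumerate}
\item the method is sampled on a family of test matrices and interpolated;
\item Lemma \ref{lem_obstruction} shows that, for almost every seed and at every scale $t$, the interpolant oscillates on a set of volume at least $C^{-1}t^{p_*}$; and
\item the maximal inequality adds up the scales.
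\end{enumerate}

\subsection{Sampling the method}
Let $\Pi$ be the nearest point projection of $\Herm_{s+2}$ onto the convex set of positive semidefinite matrices of trace one. It is $1$-Lipschitz, and it replaces the eigenvalues $\lambda_i$ by $\max\{\lambda_i-\theta,0\}$ for a suitable $\theta$. For $y\in\Herm_{s+2}$, put
\[
 T(y)=\diag\bigl(I_{k-1},\Pi(2y),0\bigr)\in\kk^{m\times n},\qquad A(y)=(s+2)\,T(y).
\]
The blocks fit because $k+s+1\le\min\{m,n\}$. The map $T$ is $2$-Lipschitz, and $\sigma_k(A(y))\ge1$. If $\dist(y,\mathcal{M})\le\frac14$, then the two largest eigenvalues of $2y$ differ by at least $1$, so $\Pi(2y)$ has rank one and $A(y)$ has rank $k$. For $x\in\mathcal{M}$, the matrix $T(x)=\diag(I_{k-1},x,0)$ is a partial isometry with range $\kk^{k-1}\oplus\gamma_x$.

Take the standard triangulation of a cubical grid in $\Herm_{s+2}$, scaled so that its simplices have diameter $h=\delta/(12(s+2))$. Let $u:\Herm_{s+2}\to\Herm_m$ be the random map that is affine on each simplex and equals $F(A(v))$ at each vertex $v$. Adjacent vertices satisfy $\|A(v)-A(v')\|_F\le\delta$. On each simplex, $|\nabla u|$ is at most $C/h$ times the sum of the increments along its edges. Therefore
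\begin{equation}\label{eqn_energy}
 \EE\int_{\mathcal{B}(0,2)}|\nabla u|^p\le C\,\delta^{-p}\,\omega_p[F](\delta)^p .
\end{equation}
Write $\Gr=\Gr(\ell,\kk^m)$. As the values at the vertices lie in $\Gr$, we also have
\begin{equation}\label{eqn_dist}
 \dist(u(y),\Gr)\le h\,|\nabla u(y)|\quad\text{for almost every }y.
\end{equation}
There are countably many vertices. So, almost surely, $F(A(v))T(v)=T(v)$ for all vertices within distance $\frac14$ of $\mathcal{M}$. Fix such a seed.

\subsection{Oscillation at every scale}
For $h\le t\le\frac1{12}$, let $u_t(y)=\avg_{\mathcal{B}(y,t)}u$ and
\[
 \mathcal{Z}_t=\bigl\{y\in\mathcal{B}(0,\tfrac32)\mid\dist(u_t(y),\Gr)\ge\tfrac14\bigr\}.
\]
I claim that $\mathcal{K}+z$ meets $\mathcal{Z}_t$ whenever $\|z\|_F\le\frac1{12}$.

Suppose it does not. For $y\in\mathcal{K}$, let $P(y)$ be the spectral projector of $u_t(y+z)$ for the eigenvalues above $\frac12$. By Weyl's inequality, $P$ has rank $\ell$, is continuous on $\mathcal{K}$, and satisfies $\|P(y)-u_t(y+z)\|_2<\frac14$. Now let $x\in\mathcal{M}$. The matrix $u_t(x+z)$ is a convex combination of projectors $F(A(v))$ with $\|v-x\|_F\le\|z\|_F+t+h\le\frac14$. For each of them,
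\[
 \|(I-F(A(v)))\,T(x)\|_2=\|(I-F(A(v)))(T(x)-T(v))\|_2\le\tfrac12 .
\]
Hence $\|(I-P(x))T(x)\|_2<\frac34$, so $P(x)$ is injective on $\kk^{k-1}\oplus\gamma_x$. The bundle $E=\range P$ then contradicts Lemma \ref{lem_obstruction}. This proves the claim.

Let $\mathcal{Z}_t'=\bigcup_{y\in\mathcal{Z}_t}\mathcal{B}(y,t)$, and let $y_i$ be the centers of the balls in \eqref{eqn_cover}. By the claim, the sets $\mathcal{Z}_t'-y_i$ cover $\mathcal{B}(0,\frac1{12})$. Thus
\begin{equation}\label{eqn_volume}
 \vol\mathcal{Z}_t'\ge C^{-1}t^{p_*}.
\end{equation}
Moreover, for $y\in\mathcal{Z}_t$, Poincar\'e's inequality and \eqref{eqn_dist} give
\begin{equation}\label{eqn_poincare}
 \frac14\le\avg_{\mathcal{B}(y,t)}\bigl(\|u-u_t(y)\|_F+\dist(u,\Gr)\bigr)\le Ct\avg_{\mathcal{B}(y,t)}|\nabla u| .
\end{equation}

\subsection{Adding up the scales}
Let $M$ be the uncentered Hardy--Littlewood maximal function of $|\nabla u|\,1_{\mathcal{B}(0,2)}$. By \eqref{eqn_poincare}, we have $M\ge1/(Ct)$ on $\mathcal{Z}_t'$. For $p>1$, the maximal inequality and \eqref{eqn_volume} yield
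\[
 C\int_{\mathcal{B}(0,2)}|\nabla u|^p\ge\int M^p=p\int_0^\infty\lambda^{p-1}\vol\{M\ge\lambda\}\,\deriv\lambda\ge C^{-1}\int_h^{1/12}t^{p_*-p-1}\,\deriv t .
\]
The inequality between the outer terms also holds for $p=1$. In that case the last integral is at most $1$, because $p_*\ge2$, and it suffices to apply \eqref{eqn_poincare} with $t=\frac1{12}$.

This holds for almost every seed. Since $h\le\delta/12$, taking expectations and using \eqref{eqn_phi} and \eqref{eqn_energy} proves (i).

A map whose condition number is at most $L$ at every point of a segment is $L$-Lipschitz on that segment. The segments that occur in the definition of $\omega_p[F](\delta)$ lie in $\{\sigma_k\ge\frac12\}$. So a method that is gap-free in $L^p$ has $\omega_p[F](\delta)=O(\delta)$. By (i), this is impossible for an exact method if $p\ge p_*$.

\section{Proof of Theorem \ref{thm_main}: The upper bound}\label{sec_upper}

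The method $F_\epsilon$ is built in four steps:
\begin{enumerate}
\item the input is replaced by a matrix $Q(A)$ in a compact set;
\item Lemma \ref{lem_filling} solves the problem approximately on the $(p_*-1)$-skeleton of a grid;
\item a randomly translated retraction moves $Q(A)$ to this skeleton; and
\item a linear correction makes the solution exact.
\end{enumerate}

\subsection{Reduction to a compact set}
Let $\eta=\epsilon/(1+\epsilon)$ and $f_{a,b}(x)=\min\{1,\max\{0,(x-a)/b\}\}$. For $A\in\mathcal{D}$, define
\[
 Q(A)=f_{a,b}\bigl((AA^H)^{1/2}\bigr),\quad\text{where }a=\sigma_{k+1}(A),\ b=\eta\,\sigma_k(A).
\]
This matrix lies in the compact set $\mathcal{Q}\subset\Herm_m$ of matrices of rank at most $k$ with eigenvalues in $[0,1]$. If $\sigma_i>(1+\epsilon)\sigma_{k+1}$, then $i\le k$ and $\sigma_i-\sigma_{k+1}\ge\eta\sigma_i\ge\eta\sigma_k$. So the $i$th left singular vector lies in $\ker(I-Q(A))$. Hence, for any orthogonal projector $P$,
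\begin{equation}\label{eqn_accuracy}
 \ker(I-Q(A))\subset\range P\quad\Longrightarrow\quad\|A-PA\|_2\le(1+\epsilon)\sigma_{k+1}.
\end{equation}

The map $A\mapsto(AA^H)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm \cite{AY}. A Lipschitz function keeps its Lipschitz constant in this norm when applied to Hermitian matrices. Finally, $|f_{a,b}-f_{a',b'}|\le(|a-a'|+|b-b'|)/b$. Together with Weyl's inequality, these facts give
\begin{equation}\label{eqn_Q}
 \|Q(A)-Q(A')\|_F\le\frac{C}{\epsilon\,\sigma_k(A)}\|A-A'\|_F\quad\text{for all }A,A'\in\mathcal{D}.
\end{equation}

\subsection{A solution on a skeleton}
In this section, let $h=1/(4D+10)$. Identify $\Herm_m$ with $\RR^\nu$ by a similarity under which the cubes $2\vect{j}+[-1,1]^\nu$, $\vect{j}\in\ZZ^\nu$, have Frobenius diameter $h$. Note that $\nu\ge p_*$, since $m\ge s+2$. Let $\mathcal{C}$ be the finite complex formed by the cubes at distance at most $h$ from $\mathcal{Q}$, and let $\mathcal{C}^i$ be its $i$-skeleton. Every $B\in\mathcal{C}$ has $\sigma_{k+1}(B)\le2h$.

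For $i=0,\ldots,D-1$, I construct a continuous map $W:\mathcal{C}^i\to\St(r,\kk^m)$ with
\[
 \|BW(B)\|_2<(2i+3)h .
\]
At a vertex $B$, choose any element of $\mathcal{W}(B,3h)$. Suppose that $W$ is defined on $\mathcal{C}^i$ with $i\le D-2$. Take a face of dimension $i+1$ and a point $B_0$ in it. The boundary of the face is mapped into $\mathcal{W}(B_0,(2i+4)h)$. By Lemma \ref{lem_filling}, the map extends over the face with values in that set. The extension satisfies $\|BW(B)\|_2<(2i+5)h$, which completes the induction.

Put $R=WW^H$ on $\mathcal{C}^{D-1}$. If the parameters are exceptional, the second part of Lemma \ref{lem_filling} extends $R$ over the faces of dimension $D$ in the same way. In both cases we obtain a continuous map
\begin{equation}\label{eqn_R}
 R:\mathcal{C}^{p_*-1}\to\Gr(r,\kk^m)\quad\text{with}\quad\|BR(B)\|_2<(2D+3)h .
\end{equation}
Approximate $R$ uniformly by a polynomial map into $\Herm_m$, and project the result back onto the Grassmannian. By compactness, the strict inequality survives a sufficiently close approximation. So we may assume that $R$ is Lipschitz for the Frobenius distance. It does not depend on $\epsilon$ or $p$.

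\subsection{A random retraction}
For $y\in\RR^\nu$, let $\alpha(y)\in[0,1]$ be the $p_*$th smallest of the numbers $\dist(y_i,2\ZZ)$. This function is $1$-Lipschitz for the maximum norm. For $0<a\le1$, define $g_a:\RR\to\RR$ by
\[
 g_a(2j+t)=2j+\min\{1,\max\{-1,t/a\}\},\qquad j\in\ZZ,\ |t|\le1 .
\]
Then $g_a$ is $a^{-1}$-Lipschitz and $|g_a-g_{a'}|\le|a-a'|/\max\{a,a'\}$.

If $\alpha(y)>0$, let $\rho(y)$ have the coordinates $g_{\alpha(y)}(y_i)$. This point lies in every cube that contains $y$. At most $p_*-1$ of its coordinates are not odd integers, so it lies in the $(p_*-1)$-skeleton. Moreover,
\begin{equation}\label{eqn_rho}
 \|\rho(y)-\rho(y')\|_\infty\le\frac{2}{\alpha(y)}\|y-y'\|_\infty .
\end{equation}

The seed $z$ is uniformly distributed in $[-1,1]^\nu$. For fixed $y$, the numbers $\dist(y_i+z_i,2\ZZ)$ are independent and uniform in $[0,1]$. Hence
\begin{equation}\label{eqn_tail}
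 \PP\bigl(\alpha(y+z)\le t\bigr)\le\binom{\nu}{p_*}t^{p_*}.
\end{equation}

\subsection{The method}
Let $Q=Q(A)$ and $\alpha=\alpha(Q+z)$. On the null event $\alpha=0$, let $F_\epsilon(A)$ be spanned by $\ell$ leading left singular vectors. Otherwise $B=\rho(Q+z)$ lies in $\mathcal{C}^{p_*-1}$, and we set
\[
 Z(A)=(I-Q)\,R(B),\qquad F_\epsilon(A)=(\range Z(A))^\perp .
\]
Since $\|B-Q\|_F\le2h$, \eqref{eqn_R} gives $\|QR(B)\|_2\le(2D+5)h=\frac12$. So $Z(A)$ has rank $r$ and $\sigma_r(Z(A))\ge\frac12$. Thus $F_\epsilon(A)$ has dimension $\ell$. It contains $\ker(I-Q)$, because $Q$ is Hermitian. The accuracy bound in (ii), and with it exactness, now follows from \eqref{eqn_accuracy}.

If $Z$ and $Z'$ have rank $r$, and $P$ and $P'$ are the projectors onto their ranges, then
\begin{equation}\label{eqn_range}
 d(P,P')=\|(I-P')P\|_F=\|(I-P')(Z-Z')Z^\dagger\|_F\le\frac{\|Z-Z'\|_F}{\sigma_r(Z)} .
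\end{equation}
Passing to complements preserves $d$. Hence \eqref{eqn_Q}, \eqref{eqn_rho}, and \eqref{eqn_range} show that, for any $A,A'\in\mathcal{D}$, almost surely
\[
 d(F_\epsilon(A),F_\epsilon(A'))\le\frac{C}{\epsilon}\min\Bigl\{1,\frac{\|A-A'\|_F}{\alpha\,\sigma_k(A)}\Bigr\}.
\]
For $p<p_*$, \eqref{eqn_tail} gives $\EE\,\alpha^{-p}\le C$, which proves the bound on $\kappa_p[F_\epsilon]$. For all $p$, and $0<\delta\le\frac12$, \eqref{eqn_tail} and \eqref{eqn_phi} give
\[
 \EE\min\{1,\delta/\alpha\}^p=p\,\delta^p\int_\delta^\infty t^{-p-1}\,\PP(\alpha<t)\,\deriv t\le C\phi_p(\delta)^p .
\]
This proves the bound on $\omega_p[F_\epsilon]$ and completes the proof of Theorem \ref{thm_main}.

\begin{remark}\label{rem_explicit}
For parameters that are not exceptional, a closed formula can replace the grid. Draw $G$ uniformly from the Frobenius unit ball of $\kk^{m\times r}$, and take $Z(A)=(I-Q(A))G$. Let $U_\perp$ hold the last $m-k$ left singular vectors. Then $\sigma_r(Z(A))\ge\sigma_r(U_\perp^HG)$. If the latter is at most $t$, then some column of $U_\perp^HG$ is within $\sqrt r\,t$ of the span of the others. That span has codimension at least $s+1$ over $\kk$, so this event has probability at most $Ct^D$. This estimate takes the place of \eqref{eqn_tail}.
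\end{remark}

\section{Proof of Theorem \ref{thm_secondary}}\label{sec_secondary}

Let $\ell=k$ and $p=\beta+1$. Grassmannians carry the Riemannian norm $\frac1{\sqrt2}\|\cdot\|_F$, so that $\mathcal{S}=\Gr(1,\kk^2)$ is a round sphere of dimension $\beta$ and radius $\frac12$. By hypothesis, $F$ is locally Lipschitz from $\mathcal{U}$ into the reflexive space $L^p(\Xi;\Herm_m)$. Lipschitz maps from a Euclidean domain into a reflexive space are differentiable almost everywhere, and along lines they are the integrals of their derivatives \cite[Chapters 5 and 6]{BL}. In particular, $\chi[F]$ is defined almost everywhere.

\subsection{Homotopy for almost every seed}
Let $f$ be a $d_p$-Lipschitz map from $[0,1]\times\mathcal{S}$ to the random elements of $\Gr(k,\kk^m)$. Fix $t$, and integrate by parts against a countable dense set of test functions. By Fubini's theorem, $f(t,\cdot)$ almost surely belongs to the Sobolev space $W^{1,p}(\mathcal{S})$, and its weak derivative is the $L^p(\Xi)$-valued derivative. As $p>\dim\mathcal{S}$, it has a continuous representative $P_t:\mathcal{S}\to\Gr(k,\kk^m)$. We have $\EE\|P_t\|_{W^{1,p}}^p\le C$, where $C$ may now depend on $f$.

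The next lemma is a randomized form of the homotopy invariance in \cite{White}.

\begin{lemma}\label{lem_homotopy}
The maps $P_0$ and $P_1$ are almost surely homotopic.
\end{lemma}

\begin{proof}
Divide $[0,1]$ into $N$ equal intervals $I_j$. Let $\Delta_j=P_{j/N}-P_{(j-1)/N}$, and let $\Xi_j$ be the event $\sup_\mathcal{S}\|\Delta_j\|_F\ge1$. Outside $\Xi_j$, no convex combination of the two maps has the eigenvalue $\frac12$, so spectral projectors give a homotopy between them. It suffices to show that $\sum_j\PP(\Xi_j)\to0$ as $N\to\infty$.

In dimension $p-1$, the Gagliardo--Nirenberg inequality reads
$\|\Delta\|_{L^\infty}^p\le C\|\Delta\|_{L^p}\|\Delta\|_{W^{1,p}}^{p-1}$.
With H\"older's inequality, it gives
\begin{equation}\label{eqn_bad}
 \PP(\Xi_j)\le C\bigl(\EE\,1_{\Xi_j}\|\Delta_j\|_{L^p(\mathcal{S})}^p\bigr)^{1/p}\le C/N .
\end{equation}
The curve $t\mapsto P_t$ is Lipschitz in $L^p(\Xi\times\mathcal{S})$. So $g=\|\dot P_t\|_{L^p(\mathcal{S})}^p$ is integrable on $[0,1]\times\Xi$, and $\|\Delta_j\|_{L^p(\mathcal{S})}^p\le N^{1-p}\int_{I_j}g\,\deriv t$. Summing the first inequality of \eqref{eqn_bad} and using H\"older's inequality again,
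\[
 \sum_j\PP(\Xi_j)\le C\Bigl(\int_{\bigcup_jI_j\times\Xi_j}g\Bigr)^{1/p}.
\]
The domain of integration has measure at most $C/N$ by \eqref{eqn_bad}. So the right-hand side tends to zero.
\end{proof}

Let $\iota:\mathcal{S}\to\Gr(k,\kk^m)$ be the isometric embedding $x\mapsto\diag(I_{k-1},x,0)$, written in any orthonormal basis of $\kk^m$. The following bound is classical; compare \cite{Croke,Lich}.

\begin{lemma}\label{lem_energy}
Let $P:\mathcal{S}\to\Gr(k,\kk^m)$ be continuous, of class $W^{1,p}$, and homotopic to $\iota$. Then $\avg_\mathcal{S}\sum_{a=1}^\beta\frac12\|\partial_aP\|_F^2\ge\beta$, where the derivatives are taken along an orthonormal basis of the tangent space.
\end{lemma}

\begin{proof}
Let $\kk=\RR$. The range bundle of $\iota$, and hence of $P$, is not orientable. So the unit Pl\"ucker vector of $\range P$ travels from a point to its antipode as we go around $\mathcal{S}$. Its speed is $\frac1{\sqrt2}\|\partial_1P\|_F$. Thus the length of $P$ is at least $\pi$, the length of $\mathcal{S}$, and the Cauchy--Schwarz inequality gives the claim.

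Let $\kk=\CC$, and let $\Omega$ be the K\"ahler form of the Grassmannian. Approximating $P$ by smooth maps, uniformly and in $W^{1,p}$, shows that $\int P^*\Omega=\int\iota^*\Omega$. This is the area of $\mathcal{S}$. The claim follows from $|\Omega(X,Y)|\le\frac12(|X|^2+|Y|^2)$.
\end{proof}

\subsection{Spheres of matrices with equal singular values}
Let $U\Sigma V^H\in\mathcal{U}$. Choose $i\le k<j\le\min\{m,n\}$ and a sign, and put $J=\diag(1,\pm1)$. For $(t,x)\in[0,1]\times\mathcal{S}$, form $\Sigma(t,x)$ from $\Sigma$ as follows. First multiply $\sigma_{k+1},\sigma_{k+2},\ldots$ by $t$. Then replace the block in rows and columns $i,j$ by
\[
 \bigl(\sigma_i\,x\pm t\sigma_j(I-x)\bigr)J .
\]
The matrix $\Gamma(t,x)=U\Sigma(t,x)V^H$ has the singular values $\sigma_1,\ldots,\sigma_k,t\sigma_{k+1},t\sigma_{k+2},\ldots$, so it lies in $\mathcal{U}$. For $t=0$ it has rank $k$ and range $\iota(x)$, in a suitable basis. Apply Lemmas \ref{lem_homotopy} and \ref{lem_energy} to $f=F\circ\Gamma$. Exactness gives $P_0=\iota$, and we obtain
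\begin{equation}\label{eqn_sphere}
 \avg_{x\in\mathcal{S}}\sum_{a=1}^\beta\|\partial_af(1,x)\|_*^2\ge\beta .
\end{equation}

Write $x=X\vect{e}_1\vect{e}_1^TX^H$ with $X$ unitary. Then $\Gamma(1,x)=U'\Sigma V'^H$, where $U'$ and $V'$ arise by multiplying columns $i,j$ of $U$ and $V$ by $X$ and $JXJ$, respectively. For fixed $x$, the pair $(U',V')$ is Haar distributed if $(U,V)$ is. The derivative of $\Gamma(1,\cdot)$ at $x$ is $\sqrt2(\sigma_i\mp\sigma_j)$ times an isometry onto
\[
 \mathrm{T}_{ij}^\pm=\bigl\{U'(\zeta\,\vect{e}_j\vect{e}_i^T\pm\bar\zeta\,\vect{e}_i\vect{e}_j^T)V'^H\mid \zeta\in\kk\bigr\}.
\]

\subsection{Conclusion}
For (a), take $(i,j)=(k,k+1)$ and the upper sign, and let $g=\sigma_k-\sigma_{k+1}$. Then
\[
 \|\partial_af(1,x)\|_*\le\sqrt2\,g\,\kappa_2[F](\Gamma(1,x)).
\]
Insert this into \eqref{eqn_sphere} and average over $(U,V)$.

For (b), use the same sphere. The image $B(\tau)$ of a unit speed curve through $x$ has velocity $g\,U'(\zeta\vect{e}_j\vect{e}_i^T+\bar\zeta\vect{e}_i\vect{e}_j^T)V'^H$ with $|\zeta|=1$. Let $\Lambda=V'(\zeta\vect{e}_j\vect{e}_i^T-\bar\zeta\vect{e}_i\vect{e}_j^T)V'^H$, which is skew-Hermitian. For $\theta\in\RR$, the values of $F$ do not change if $B(\tau)$ is replaced by $B(\tau)e^{\tau\theta\Lambda}$. The squared speed of the new curve at $\tau=0$ is $(g+\theta\sigma_{k+1})^2+(g-\theta\sigma_k)^2$. Its minimum over $\theta$ is
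\[
 \frac{g^2(\sigma_k+\sigma_{k+1})^2}{\sigma_k^2+\sigma_{k+1}^2}=\kappa[\mathcal{L}](A)^{-2}.
\]
So $\sqrt2\,g$ may be replaced by $\kappa[\mathcal{L}](A)^{-1}$ in the proof of (a).

For (c), let $m\le n$. By Fubini's theorem, for almost every $A$, the map $F$ is differentiable at $UAV^H$ for almost all $(U,V)$. Fix such an $A$, and average \eqref{eqn_sphere} over $(U,V)$. This shows that an orthonormal basis of $\mathrm{T}_{ij}^\pm$ contributes at least $\beta/(2(\sigma_i\mp\sigma_j)^2)$ to $\langle\chi[F]^2\rangle_A$. For given $(U',V')$, the spaces $\mathrm{T}_{ij}^\pm$ are mutually orthogonal. Therefore
\[
 \langle\chi[F]^2\rangle_A\ge\frac\beta2\sum_{i\le k<j\le m}\Bigl(\frac1{(\sigma_i-\sigma_j)^2}+\frac1{(\sigma_i+\sigma_j)^2}\Bigr).
\]
In the bases of singular vectors, first-order perturbation of $AA^H$ gives
\[
 \bigl((\deriv_A\mathcal{L})(\dot A)\bigr)_{ji}=\frac{\sigma_i\dot a_{ji}+\sigma_j\overline{\dot a_{ij}}}{\sigma_i^2-\sigma_j^2},\qquad i\le k<j\le m,
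\]
and the two diagonal blocks vanish. So the lower bound equals $\chi[\mathcal{L}](A)^2$.

Finally, suppose that equality holds almost everywhere. The direction $A-\mathcal{L}(A)A$ is orthogonal to all spaces $\mathrm{T}_{ij}^\pm$ at $A$. Hence $\deriv_AF$ annihilates it for almost every $A$. Put $A_t=\mathcal{L}(A)A+t(A-\mathcal{L}(A)A)$. For $0<t\le1$, the map $A\mapsto A_t$ is a diffeomorphism of $\mathcal{U}$ onto an open subset of $\mathcal{U}$. By Fubini's theorem, for almost every $A$, the Lipschitz curve $t\mapsto F(A_t)$ has zero derivative almost everywhere. For these $A$, exactness gives $F(A)=F(A_0)=\mathcal{L}(A)$ almost surely. Continuity extends this to all of $\mathcal{U}$, which completes the proof of Theorem \ref{thm_secondary}.

\end{document}
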